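\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\That}{\widehat{\mathcal T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eeq}{\epsilon_{\mathrm{eq}}}
\newcommand{\eap}{\epsilon_{\mathrm{appr}}}
\newcommand{\unu}{\underline\nu}

\title{A Short Proof of the Linear Regret Theorem\\ for Online Robust Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Wei recently bounded the regret of an epochwise, cross-fit algorithm for robust zero-sum
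Markov games with linear function approximation. We give a short proof of their bound. Covariance
growth forces every candidate accepted by the validation test to have a uniformly small robust
Bellman residual, and backward induction then bounds its regret. The argument uses no optimism,
worst-case occupancies, Bellman--Eluder dimension, or concentration of the validation score. It also
removes the cost of exploiter mixing, shortens the burn-in, and gives an exploitability bound. We
specify what the algorithm does when its confidence set is empty or its validation fold is
degenerate, and we show that the bound can fail if the second case is ignored. The conditional
theorem for general function classes is also reproved in a few lines.
\end{abstract}

\section{Introduction}

In robust reinforcement learning, a policy is evaluated under the least favorable transitions in an
ambiguity set \cite{iyengar,nilim}, although the data come from a nominal model. Zhou and Wei
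\cite{zw} study this problem for online zero-sum Markov games through their optimistic dual robust
Bellman (ODRB) algorithm. Their main result is the epochwise/cross-fit linear theorem
\cite[Theorem~3]{zw}. It rests on a reduction that also gives a conditional bound for general
function classes \cite[Theorem~1]{zw}.

Their proof, the only one we know of, has many steps. It retains a reference function in the
confidence sets, telescopes the regret along worst-case trajectories, concentrates the validation
score over a cover of a witness class, counts large residuals with a Bellman--Eluder dimension, and
converts executed regret into planned regret. In addition, a ridge-regression bound and a lower
bound on the Gram matrix control the fitted Bellman operator.

This paper shows that the last two estimates suffice. A linear function that is small on a
well-conditioned sample is small everywhere. The fitted residual and the operator error are both
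linear. The validation test makes the first small on one sample, and ridge regression makes the
second small on another. Their sum, the true residual, is therefore small in supremum norm, so it
does not matter which trajectories the opponent or Nature selects.

The contributions are as follows.
\begin{itemize}
\item We prove the linear theorem from one backward induction and two standard concentration
inequalities (Theorem~\ref{thm:linear} and Corollary~\ref{cor:zw}). The bound has no term for the
mixing probability, and its burn-in is linear, rather than quadratic, in the condition number.
\item The same proof bounds the exploitability of every iterate after burn-in
(Corollary~\ref{cor:nash}). In the linear setting this answers the question of equilibrium
convergence left open in \cite{zw}.
\item We reprove the conditional general and projected bounds (Theorem~\ref{thm:general}), with a
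comparison of measures in place of the conversion between executed and planned regret.
\end{itemize}

\subsection{Related Work}

\paragraph{Robust Markov games.}
The closest argument is in \cite{zw} itself. For a different, pure-online algorithm, its appendix
uses a Gram lower bound to control residuals under worst-case occupancies, and then returns to
optimism, telescoping and the mixing conversion. We take that use of the Gram matrix, and the net
argument for ridge regression, from \cite{zw}. Our observation is that they apply to the cross-fit
test and make the other steps unnecessary. Ghosh, Atia and Wang \cite{gaw} treat general-sum robust
games with another algorithm and complexity measure.

\paragraph{Bellman residual bounds.}
Supremum-norm error bounds for greedy policies are classical \cite{wb,sy} and have been extended to
zero-sum games \cite{lp,pspp}. Lemma~\ref{lem:compare} is the finite-horizon robust form of this
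idea, and we claim no novelty for it.

\paragraph{Coverage in place of optimism.}
Bastani, Bayati and Khosravi \cite{bbk} showed that growth of the smallest Gram eigenvalue lets
greedy contextual bandit algorithms learn without exploration. We use the same principle. Related
coverage conditions in reinforcement learning are discussed in \cite{lvc}.
Table~\ref{tab:compare} compares the two proofs of the linear theorem.

\begin{table}[ht]
\centering\small
\caption{Ingredients and losses in the two proofs. The condition number $\chi$ is defined in
\eqref{eq:constants}.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & Zhou and Wei \cite{zw} & This paper\\
\midrule
Ridge bound and Gram lower bound & used & used\\
Optimism and worst-case occupancies & used & not used\\
Concentration of the validation score & used & not used\\
Bellman--Eluder dimension and counting & used & not used\\
Cost of mixing with probability $p$ & $pHK$ and a factor $(1-p)^{-1}$ & none\\
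Burn-in episodes & $\widetilde O(\chi^2)$ & $\widetilde O(\chi)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Robust Values and Regret}

The game has horizon $H$, initial state $s_1$, finite action sets, and rewards $r_h(x)\in[0,1]$,
where $x=(s,a,b)$. Each pair $(h,x)$ has a nonempty ambiguity set $\mathcal U_h(x)$ of next-state
laws. All functions and policies are taken to be measurable. For bounded $V$, put
\[
(U_hV)(x)=r_h(x)+\inf_{P\in\mathcal U_h(x)}\EE_{s'\sim P}V(s').
\]
The map $U_h$ is monotone and commutes with adding constants. For a Markov pair $(\pi,\nu)$, write
$g(s,\pi_h,\nu_h)$ for the mean of $g(s,a,b)$ under $a\sim\pi_h(\cdot\mid s)$ and
$b\sim\nu_h(\cdot\mid s)$. Robust values are defined by $V^{\pi,\nu}_{H+1}=0$ and
$V^{\pi,\nu}_h(s)=(U_hV^{\pi,\nu}_{h+1})(s,\pi_h,\nu_h)$. They lie in $[0,H]$. As in \cite{zw},
regret is measured on the planned pairs $(\pi^k,\nu^k)$:
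\[
V^\star=\max_\pi\min_\nu V_1^{\pi,\nu}(s_1),\qquad
\Reg(K)=\sum_{k=1}^K\bigl(V^\star-V_1^{\pi^k,\nu^k}(s_1)\bigr).
\]

\subsection{Function Classes and Residuals}

Let $\Fcal=\Fcal_1\times\dots\times\Fcal_H$ be the class of candidate action-value functions. For
$f\in\Fcal$, let $V_{f,h}(s)$ be the value of the matrix game $f_h(s,\cdot,\cdot)$, with
$V_{f,H+1}=0$. The robust backup, the residual, and the total residual are
\[
\Tcal_hf=U_hV_{f,h+1},\qquad \Delta_hf=f_h-\Tcal_hf,\qquad
D(f)=\sum_{h=1}^H\|\Delta_hf\|_\infty .
\]
Let $X_h^j$ be the triple observed at stage $h$ of episode $j$, and let $\Hcal_j$ be the history
through episode $j$. For a set $J$ of episodes and a stage-$h$ function $w$, write
$\|w\|_J^2=\sum_{j\in J}w(X_h^j)^2$.

\section{Method}
\label{sec:method}

\subsection{Epochs and Validation}

The $K$ episodes are split into consecutive deterministic epochs, or folds, $E_1,\dots,E_M$. Put
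$m_e=|E_e|$ and $N_e=\sum_{r<e}m_r$. The schedule is geometric: for a constant $c\ge1$,
\[
m_1\le c,\qquad m_e\le cN_e\quad(2\le e\le M),\qquad m_e\ge N_e/c\quad(2\le e<M).
\]
We set $C=(1+c)^2$. The notation $\widetilde O$ hides $c$ and logarithmic factors.

At the start of epoch $e$, ODRB fits an operator $\That^e_h$ on the episodes
$[N_e]=\{1,\dots,N_e\}$. Given a radius $\beta$, the candidates that pass the test with operator
$\That^r$ on a sample $J$ form the set
\[
\mathfrak F(r,J)=\bigl\{f\in\Fcal:\ \|f_h-\That_h^rf\|_J^2\le\beta\ \text{ for all }h\bigr\}.
\]
Algorithm~1 of \cite{zw} uses $\Fcal$ in the first epoch and the \emph{cross-fit set}
$\mathfrak F(e-1,E_{e-1})$ in epoch $e\ge2$. It deploys a member that maximizes $V_{f,1}(s_1)$ and
solves its stage games. We write $f^k$ and $(\pi^k,\nu^k)$ for the function and pair in force in
episode $k$. This pair is executed with probability $1-p$. With probability $p/2$ each, one of the
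two players switches to a best response in the fitted game.

\subsection{Two Exceptional Cases}

Let $\phi_h$ and $\unu_h$ be the features and covariance constants of
Section~\ref{sec:assumptions}, and put $\phi_h^j=\phi_h(X_h^j)$. Call $J$ \emph{well conditioned} if
\[
\sum_{j\in J}\phi_h^j(\phi_h^j)^\top\succeq\tfrac12\unu_h|J|\,I\qquad\text{for all }h.
\]
We replace the cross-fit set by the \emph{pooled set} $\mathfrak F(e,[N_e])$ when
\begin{itemize}
\item[(a)] the cross-fit set is empty, or
\item[(b)] the fold $E_{e-1}$ is not well conditioned.
\end{itemize}
If the pooled set is needed and is empty, any $f\in\Fcal$ is deployed. Rule (a) only fills in a case
where Algorithm~1 of \cite{zw} is undefined. Rule (b) is an addition. It can be dropped under each
of the sufficient conditions for covariance growth given in \cite{zw}, but not in general
(Proposition~\ref{prop:counter}).

\section{Theory}

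\subsection{Assumptions}
\label{sec:assumptions}

The assumptions below are taken from the formal version of \cite[Theorem~3]{zw}, which is the
burn-in corollary in that paper's appendix. Total-variation ambiguity, the linear-mixture kernel and
affine continuation coupling serve there to supply Assumptions~\ref{as:linear}
and~\ref{as:ridge}.

\begin{assumption}[Linear residuals]\label{as:linear}
All $f\in\Fcal$ satisfy $\|f_h\|_\infty\le B_F$. There are features
$\phi_h(x)\in\mathbb R^{d_h}$ with $\|\phi_h(x)\|_2\le\kappa_h$ such that every $\Delta_hf$ is a
linear function of $\phi_h$. Some $f^\dagger\in\Fcal$ has $D(f^\dagger)=0$.
\end{assumption}

Under Bellman closure, $\Tcal_hf\in\Fcal_h$, backward recursion produces $f^\dagger$.

\begin{assumption}[Ridge dual fit]\label{as:ridge}
For each $h$ and $f$ there are $\Hcal_j$-measurable labels
\[
Y_h^j(f)=\langle\theta_h(f),\phi_h^j\rangle+\eta_h^j(f),\qquad\|\theta_h(f)\|_2\le S_h,
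\]
whose noise is centered and $R_h$-sub-Gaussian given $\Hcal_{j-1}$ and $X_h^j$. The maps $Y_h^j$ and
$\theta_h$ depend only on $f_{h+1}$. They are $L_{Y,h}$- and $L_{\star,h}$-Lipschitz for a metric in
which $\Fcal_{h+1}$ has $\epsilon$-nets of size at most $(1+2\varrho/\epsilon)^d$, where
$d\ge\max_hd_h$. Finally,
\[
\That_h^ef-\Tcal_hf=\langle\widehat\theta_h^e(f)-\theta_h(f),\phi_h\rangle,
\]
where $\widehat\theta_h^e(f)$ is the ridge estimate, with penalty $\lambda>0$, from the labels in
$[N_e]$.
\end{assumption}

The net size is the volumetric bound for a bounded linear class. Conditioning the noise on $X_h^j$
is implicit in \cite{zw}, since the self-normalized inequality used there requires it.

\begin{assumption}[Covariance budget]\label{as:cov}
For constants $0<\unu_h\le\kappa_h^2$, call $J$ \emph{excited} if, almost surely,
\[
\sum_{j\in J}\EE\bigl[\phi_h^j(\phi_h^j)^\top\mid\Hcal_{j-1}\bigr]\succeq\unu_h|J|\,I
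\qquad\text{for all }h.
\]
Every prefix $[N_e]$ is excited.
\end{assumption}

The restriction $\unu_h\le\kappa_h^2$ is automatic once a nonempty set is excited.

\begin{assumption}[Stage-game accuracy]\label{as:stage}
For all $k,h,s$, we have $f_h^k(s,\pi_h^k,\nu_h^k)\ge V_{f^k,h}(s)-\eeq$.
\end{assumption}

\subsection{Main Results}

We begin with the conditional bound, which the proof of the linear theorem does not use. For this
statement, suppose as in \cite{zw} that each policy pair has a worst-case kernel attaining the
infima in its value recursion. Let $\mu_h^k$ be the law of the stage-$h$ triple under
$(\pi^k,\nu^k)$ and that kernel. Let $\widetilde\mu_h^k$ be the mixture of the corresponding laws
for the three branches, with weights $1-p$, $p/2$, $p/2$.

\begin{theorem}[General function classes]\label{thm:general}
Suppose Assumption~\ref{as:stage} holds. Let $\mathcal K\subseteq[K]$ be a set of episodes on which
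$V^\star\le V_{f^k,1}(s_1)+\eap$ and $\Delta_hf^k=u_h^k+v_h^k$, where
\[
\sum_{k\in\mathcal K}\sum_h\EE_{\widetilde\mu_h^k}(u_h^k)^2\le\Gamma,\qquad
\sum_{k\in\mathcal K}\sum_h\EE_{\widetilde\mu_h^k}|v_h^k|\le A.
\]
Then the regret over $\mathcal K$ is at most
\[
\sqrt{\frac{HK\Gamma}{1-p}}+\frac{A}{1-p}+K\eap+HK\eeq .
\]
\end{theorem}

To obtain \cite[Theorem~1]{zw}, charge $H$ for the first episode, and take $u$ to be the fitted
residual and $v$ the operator error. The budgets assumed there are
$\Gamma=\widetilde O(HB_\phi^2d_{\mathrm{rob\text{-}MG}})$ and
$A=\widetilde O(HB_\phi\sqrt K)+HK\epsilon_{\mathrm{dual}}$, and substituting them gives that
theorem. To obtain \cite[Theorem~2]{zw}, take $u$ to be the projected residual and $v$ the
projection bias, with $A=HK\epsilon_{\mathrm{proj}}$.

For the linear theorem, fix $\delta\in(0,1)$, let $\kappa=\max_h\kappa_h$, and define
\begin{equation}\label{eq:constants}
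\begin{gathered}
\chi_h=\kappa_h^2/\unu_h,\qquad \chi=\max_h\chi_h,\qquad
n_0=\max_h\,8\chi_h\log(4d_hHM/\delta),\\
\Psi=\max_h\bigl\{R_h+\sqrt\lambda S_h+L_{Y,h}+(\sqrt\lambda+\kappa_h)L_{\star,h}\bigr\},\\
\iota=d\log(1+K\kappa^2/\lambda)+2d\log(1+2\varrho\sqrt K)+2\log(2H/\delta),\qquad
\beta=\Psi^2\iota .
\end{gathered}
\end{equation}
Here $\Psi$ is the constant $\Psi_{\mathrm{dual}}$ of \cite{zw}. That paper asserts that suitable
validation radii exist, and $\beta$ is our choice.

\begin{theorem}[Epochwise/cross-fit linear classes]\label{thm:linear}
Under Assumptions~\ref{as:linear}--\ref{as:stage}, with probability at least $1-\delta$, the
algorithm of Section~\ref{sec:method} satisfies
\begin{equation}\label{eq:main}
\Reg(K)\le\min\{H,B_F\}\,Cn_0+8H\sqrt{2C\chi\beta K}+HK\eeq .
\end{equation}
If every fold is excited, the same holds without rule \textup{(b)}.
\end{theorem}

\begin{corollary}[The bound of Zhou and Wei]\label{cor:zw}
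Let $\unu_{\min}=\min_h\unu_h/2$ and
$N_{\mathrm{burn}}=\max_h\lceil64\chi_h^2\log(2d_hHM/\delta)\rceil$. On the event of
Theorem~\ref{thm:linear},
\[
\Reg(K)\le HN_{\mathrm{burn}}
+\widetilde O\Bigl(B_F+\frac{H\kappa\Psi}{\sqrt{\unu_{\min}}}\sqrt{dK}\Bigr)+HK\eeq .
\]
\end{corollary}

This is termwise at most the bound of \cite[Theorem~3]{zw}, which for a schedule constant
$c_{\mathrm{ep}}\ge1$ reads
\begin{equation}\label{eq:zw}
c_{\mathrm{ep}}HN_{\mathrm{burn}}+\frac1{1-p}\Bigl[
\widetilde O\Bigl(H\Bigl(B_F+\frac{\kappa\Psi}{\sqrt{\unu_{\min}}}\Bigr)\sqrt{dK}\Bigr)
+K\eap+HK\eeq+pHK\Bigr].
\end{equation}
When coverage comes only from the response branches, $\unu_h$ is proportional to $p$, and optimizing
\eqref{eq:zw} over $p$ gives the rate $K^{2/3}$. In \eqref{eq:main}, a constant $p$ gives the rate
$\sqrt K$.

\begin{corollary}[Exploitability]\label{cor:nash}
Suppose also that the stage games are solved for both players, so that
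$f_h^k(s,a,\nu_h^k)-\eeq\le V_{f^k,h}(s)\le f_h^k(s,\pi_h^k,b)+\eeq$ for all $k,h,s,a,b$. On the
event of Theorem~\ref{thm:linear}, every $k>Cn_0$ satisfies
\[
\sup_\pi V_1^{\pi,\nu^k}(s_1)-\inf_\nu V_1^{\pi^k,\nu}(s_1)\le4H\sqrt{2C\chi\beta/k}+2H\eeq .
\]
\end{corollary}

\paragraph{Scope.}
Every sufficient condition for Assumption~\ref{as:cov} in \cite{zw} bounds the conditional
covariance of each single episode, so every fold is then excited. In that case \eqref{eq:main}
applies to their Algorithm~1 unchanged, whenever that algorithm is defined. If only the prefixes are
known to be excited, \eqref{eq:zw} can fail without rule (b). The proof in \cite{zw} uses different
conventions: it tests a function on the epoch in which it is deployed, and it draws the samples from
worst-case occupancies. Under those conventions, Proposition~\ref{prop:idealized} gives
\eqref{eq:zw} from prefix excitation alone, with neither rule.

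\subsection{Proof Sketch}

Suppose $f\in\mathfrak F(r,J)$, with $J$ and $[N_r]$ well conditioned. In the decomposition
\[
\Delta_hf=(f_h-\That_h^rf)+(\That_h^rf-\Tcal_hf),
\]
the first term has norm at most $\sqrt\beta$ on $J$ by the test. The second has norm at most
$\sqrt\beta$ on $[N_r]$ by the ridge bound. In episode $k$ both samples have size of order $k$, so
both terms are uniformly $O(\sqrt{\chi\beta/k})$. The regret of the episode is at most
$2D(f)+H\eeq$, and we sum over $k$.

\section{Conclusion}

Under a covariance budget, the linear ODRB theorem is a consequence of uniform estimation. Any
function that passes the test may be deployed, and the data-collection rule matters only through the
budget. The argument needs coverage of all feature directions, as does the theorem it proves. It
does not address exploration without such coverage.

\appendix

\section{Appendix Overview}

The complete proof of Theorem~\ref{thm:linear} consists of Lemma~\ref{lem:compare},
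Lemma~\ref{lem:event}, and Appendix~\ref{app:linear}. Appendix~\ref{app:general} proves
Theorem~\ref{thm:general}. Appendix~\ref{app:scope} proves the claims made under ``Scope''. No
result of \cite{zw} is used.

\section{Deterministic Reduction}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

The first step is the usual Bellman telescope, also used in \cite{zw}. Fix $k\in\mathcal K$, put
$f=f^k$, and let $x_h=(s_h,a_h,b_h)$ be the trajectory of $(\pi^k,\nu^k)$ under its worst-case
kernel. Then $V_1^{\pi^k,\nu^k}(s_1)=\EE\sum_hr_h(x_h)$. The kernel lies in the ambiguity sets, so
Assumption~\ref{as:stage} gives
\[
\EE V_{f,h}(s_h)\le\eeq+\EE f_h(x_h)
\le\eeq+\EE\bigl[\Delta_hf(x_h)+r_h(x_h)+V_{f,h+1}(s_{h+1})\bigr].
\]
Summing over $h$ and using $V^\star\le V_{f,1}(s_1)+\eap$, we get
\[
V^\star-V_1^{\pi^k,\nu^k}(s_1)\le\eap+H\eeq+\sum_h\EE_{\mu_h^k}\bigl(|u_h^k|+|v_h^k|\bigr).
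\]
Sum over $k$, apply Cauchy--Schwarz to the terms in $u$, and use
$\mu_h^k\le\widetilde\mu_h^k/(1-p)$. \qed

\medskip
The budgets in \cite{zw} can also be read as referring to the branch actually drawn. In that
reading, apply the same argument to the episodes in which the planned pair is drawn. No factor
$(1-p)^{-1}$ arises. The number $Z$ of other episodes satisfies $\EE\exp(Z)\le\exp(2pK)$, so with
probability at least $1-\delta$ they cost at most $2pHK+H\log(1/\delta)$. This again gives the
bounds of \cite{zw}, up to constants and logarithms.

\subsection{Comparison in Supremum Norm}

\begin{lemma}\label{lem:compare}
Let $f\in\Fcal$, let $(\pi,\nu)$ be a Markov pair, and let $\epsilon\ge0$.
\begin{enumerate}
\item[(i)] If $f_h(s,\pi_h,\nu_h)\ge V_{f,h}(s)-\epsilon$ for all $h,s$, then
$V_1^{\pi,\nu}\ge V_{f,1}-D(f)-H\epsilon$.
\item[(ii)] If $f_h(s,\pi_h,\nu_h)\le V_{f,h}(s)+\epsilon$ for all $h,s$, then
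$V_1^{\pi,\nu}\le V_{f,1}+D(f)+H\epsilon$.
\item[(iii)] $V^\star\le V_{f,1}(s_1)+D(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V_{h+1}^{\pi,\nu}\ge V_{f,h+1}-t$ for a constant $t$, then
\[
U_hV_{h+1}^{\pi,\nu}\ge\Tcal_hf-t\ge f_h-\|\Delta_hf\|_\infty-t.
\]
Averaging over the actions gives $V_h^{\pi,\nu}\ge V_{f,h}-\epsilon-\|\Delta_hf\|_\infty-t$.
Backward induction from $t=0$ at stage $H+1$ proves (i), and (ii) is symmetric. For (iii), let $\nu$
play an exact minimax strategy in each stage game of $f$. Then (ii) applies to every $\pi$ with
$\epsilon=0$.
\end{proof}

\section{Statistical Verification}

We use two standard inequalities, stated for a filtration $(\mathcal G_j)$.

\paragraph{Self-normalized bound \cite[Theorem~1]{aps}.}
Let the vectors $z_j$ be $\mathcal G_{j-1}$-measurable. Let $\eta_j$ be $\mathcal G_j$-measurable,
and centered and $R$-sub-Gaussian given $\mathcal G_{j-1}$. Put
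$\Lambda_N=\lambda I+\sum_{j\le N}z_jz_j^\top$. With probability at least $1-\delta'$, for all $N$,
\begin{equation}\label{eq:selfnorm}
\Bigl\|\sum_{j\le N}\eta_jz_j\Bigr\|_{\Lambda_N^{-1}}^2
\le R^2\bigl(\log\det(\Lambda_N/\lambda)+2\log(1/\delta')\bigr).
\end{equation}

\paragraph{Matrix Chernoff bound \cite{tropp,troppreport}.}
For a finite adapted sequence of $n\times n$ matrices $0\preceq Z_j\preceq I$ and any $\mu>0$,
\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\lambda_{\min}\Bigl(\sum_jZ_j\Bigr)\le\frac\mu2\ \text{ and }\
\sum_j\EE[Z_j\mid\mathcal G_{j-1}]\succeq\mu I\Bigr)\le n\exp(-\mu/8).
\end{equation}
This is \cite[Theorem~2.3]{tropp} with $X_j=-Z_j$, $V_j=-\EE[Z_j\mid\mathcal G_{j-1}]$,
$g(\theta)=1-\exp(-\theta)$, $t=-\mu/2$ and $w=-\mu$, evaluated at $\theta=1$.

\begin{lemma}\label{lem:event}
Under Assumptions~\ref{as:linear}--\ref{as:cov}, the following hold together with probability at
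least $1-\delta$.
\begin{enumerate}
\item[(i)] Every excited prefix $[N_e]$ or excited fold $E_e$ of size at least $n_0$ is well
conditioned.
\item[(ii)] For all $e$, $h$ and $f\in\Fcal$, we have $\|\That_h^ef-\Tcal_hf\|_{[N_e]}^2\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For such a set $J$ and a stage $h$, apply \eqref{eq:chernoff} to
$Z_j=\phi_h^j(\phi_h^j)^\top/\kappa_h^2$, $j\in J$, with $\mu=|J|/\chi_h$. The failure probability
is at most $\delta/(4HM)$, and there are at most $2HM$ pairs $(h,J)$.

(ii) For each $h$, fix a $K^{-1/2}$-net of $\Fcal_{h+1}$. Apply \eqref{eq:selfnorm} at each net
point $\bar f$, with $z_j=\phi_h^j$, $\mathcal G_{j-1}=\sigma(\Hcal_{j-1},X_h^j)$ and
$\delta'=\delta/(2H(1+2\varrho\sqrt K)^d)$. The right side of \eqref{eq:selfnorm} is at most
$R_h^2\iota$ for $N\le K$, and the total failure probability is at most $\delta/2$.

Now fix $e,h,f$ and a nearest net point $\bar f$. Let $\Phi$ have rows $(\phi_h^j)^\top$ for
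$j\le N_e$, let $\Lambda=\lambda I+\Phi^\top\Phi$, and let $\eta(f)$ be the vector of noises. The
Lipschitz conditions give $\|\eta(f)-\eta(\bar f)\|_2\le L_{Y,h}+\kappa_hL_{\star,h}$. The ridge
error is
\[
\xi=\widehat\theta_h^e(f)-\theta_h(f)=\Lambda^{-1}\bigl(\Phi^\top\eta(f)-\lambda\theta_h(f)\bigr).
\]
Since $\Phi\Lambda^{-1}\Phi^\top\preceq I$ and $\iota\ge1$,
\[
\|\That_h^ef-\Tcal_hf\|_{[N_e]}=\|\Phi\xi\|_2\le\|\xi\|_\Lambda
\le\|\Phi^\top\eta(\bar f)\|_{\Lambda^{-1}}+\|\eta(f)-\eta(\bar f)\|_2+\sqrt\lambda S_h
\le\Psi\sqrt\iota .\qedhere
\]
\end{proof}

\section{The Linear Theorem}
\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Work on the event of Lemma~\ref{lem:event}. If $J$ is well conditioned and
$w=\langle\xi,\phi_h\rangle$, then
\begin{equation}\label{eq:norms}
\|w\|_\infty\le\kappa_h\|\xi\|_2\le\sqrt{2\chi/|J|}\;\|w\|_J .
\end{equation}

Let $k>Cn_0$ lie in epoch $e$. The first two epochs contain at most $c+c^2<Cn_0$ episodes, so
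$e\ge3$. The schedule gives $k\le(1+c)N_e\le C\min\{N_{e-1},m_{e-1}\}$. Hence $[N_{e-1}]$, $[N_e]$
and $E_{e-1}$ all have size at least $k/C>n_0$, and the two prefixes are well conditioned.

By Lemma~\ref{lem:event}(ii), the pooled set contains $f^\dagger$ and so is nonempty. Therefore
$f=f^k$ lies in $\mathfrak F(r,J)$, where $(r,J)$ is $(e,[N_e])$ or $(e-1,E_{e-1})$. In the second
case $J$ is also well conditioned, either by rule (b) or, when the folds are excited, by
Lemma~\ref{lem:event}(i).

The function $\That_h^rf-\Tcal_hf$ is linear in $\phi_h$ by Assumption~\ref{as:ridge}. So is
$f_h-\That_h^rf=\Delta_hf-(\That_h^rf-\Tcal_hf)$, by Assumption~\ref{as:linear}. Applying
\eqref{eq:norms} to each,
\begin{equation}\label{eq:residual}
\|\Delta_hf\|_\infty
\le\sqrt{\frac{2\chi}{|J|}}\,\|f_h-\That_h^rf\|_J
+\sqrt{\frac{2\chi}{N_r}}\,\|\That_h^rf-\Tcal_hf\|_{[N_r]}
\le2\sqrt{\frac{2C\chi\beta}{k}} .
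\end{equation}
By Lemma~\ref{lem:compare}(i) and (iii), episode $k$ has regret at most
\[
2D(f)+H\eeq\le4H\sqrt{2C\chi\beta/k}+H\eeq .
\]
Each episode $k\le Cn_0$ has regret at most $V^\star$, and $V^\star\le\min\{H,B_F\}$ by
Lemma~\ref{lem:compare}(iii) applied to $f^\dagger$. Summing, with
$\sum_{k\le K}k^{-1/2}\le2\sqrt K$, proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zw}]
We have $2\chi\le\kappa^2/\unu_{\min}$ and $\beta=\widetilde O(\Psi^2d)$. Put
$\ell_h=\log(2d_hHM/\delta)\ge\log2$. Since $16C\chi_h\le64\chi_h^2+C^2$,
\[
Cn_0\le\max_h16C\chi_h\ell_h\le N_{\mathrm{burn}}+C^2\max_h\ell_h .
\]
So the first term of \eqref{eq:main} is at most $HN_{\mathrm{burn}}+\widetilde O(B_F)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
For arbitrary $\pi$ and $\nu$, apply Lemma~\ref{lem:compare}(ii) to $(\pi,\nu^k)$ and
Lemma~\ref{lem:compare}(i) to $(\pi^k,\nu)$. The gap is at most $2D(f^k)+2H\eeq$. Now use
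\eqref{eq:residual}.
\end{proof}

\section{Scope of the Validation Rule}
\label{app:scope}

\subsection{Validation on the Deployment Epoch}

The two conventions in the next statement are those of the epochwise calibration proof in
\cite{zw}. They are idealizations, because the test looks ahead and the data are not nominal. We
include them so that this reading of the theorem is covered too.

\begin{proposition}\label{prop:idealized}
Suppose Assumptions~\ref{as:linear}--\ref{as:stage} and Bellman closure hold, and that:
\begin{enumerate}
\item[(i)] the function deployed in epoch $e$ maximizes $V_{f,1}(s_1)$ over $\mathfrak F(e,E_e)$,
formed with radius $\beta'=2c\chi\beta$;
\item[(ii)] given $\Hcal_{k-1}$, the function $f^k$ is fixed and $X_h^k$ has law
$\widetilde\mu_h^k$.
\end{enumerate}
Then, with probability at least $1-2\delta$,
\[
\Reg(K)\le\min\{H,B_F\}\,Cn_0+HK\eeq
+\frac{H}{1-p}\Bigl(2\sqrt{\beta'MK}+B_F\sqrt{2K\log(1/\delta)}\Bigr).
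\]
\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{lem:event}. Let $\mathcal K$ be the union of the epochs with
$N_e\ge n_0$. At most $Cn_0$ episodes lie outside $\mathcal K$, and each costs at most
$\min\{H,B_F\}$. For an epoch in $\mathcal K$, \eqref{eq:norms} gives
$\|\That_h^ef-\Tcal_hf\|_{E_e}^2\le2\chi\beta m_e/N_e\le\beta'$ for all $f$. Thus $f^\dagger$ passes
the test, and the deployed $f$ satisfies $V^\star\le V_{f,1}(s_1)$ and
$\|\Delta_hf\|_{E_e}\le2\sqrt{\beta'}$. By Cauchy--Schwarz, the variables
$W_k=\sum_h|\Delta_hf^k(X_h^k)|$ satisfy $\sum_{k\in\mathcal K}W_k\le2H\sqrt{\beta'MK}$.

Closure gives $0\le W_k\le2HB_F$. By the Azuma--Hoeffding inequality, with probability at least
$1-\delta$, the sum of the conditional means of the $W_k$ exceeds their sum by at most
$HB_F\sqrt{2K\log(1/\delta)}$. Apply Theorem~\ref{thm:general} with $u=0$ and $\eap=0$.
\end{proof}

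Since $M=O(\log K)$, replacing $\delta$ by $\delta/2$ and arguing as for Corollary~\ref{cor:zw}
gives \eqref{eq:zw}.

\subsection{Degenerate Folds}

\begin{proposition}\label{prop:counter}
There is an instance satisfying Assumptions~\ref{as:linear}--\ref{as:stage} and Bellman closure,
with constants independent of $K$ and $\eeq=0$, on which the algorithm without rule \textup{(b)} has
$\Reg(K)\ge K/8$. This holds for all nonnegative radii, all $p\in[0,1)$, and all $K=2^{M-1}$. In
particular, \eqref{eq:zw} fails for $p=1/100$ and large $K$.
\end{proposition}

\begin{proof}
Take $H=1$ and one state. Player~1 has actions $1$ and $2$, and player~2 has one action. Let the
rewards be $r=(\frac12,0)$, let $\Fcal=\{r,g\}$ with $g=(\frac12,1)$, and let
$\phi(a)=\mathbf 1\{a=2\}$. All labels and ridge parameters are zero, so $\That^ef=\Tcal f=r$. Use
$m_1=1$ and $m_e=N_e$ for $e\ge2$.

The function $r$ always passes the test, and $g$ is deployed whenever it is available, in particular
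in epoch~1. If $r$ is deployed in some epoch, all three branches play action~1. Then $g$ has score
zero and is deployed next. So of any two consecutive epochs, at least one deploys $g$. Hence $g$ is
deployed in at least a quarter of the episodes of each $[N_e]$ and of $[K]$. Each such episode has
regret $\frac12$ and plays action~2 with probability at least $\frac12$. Thus
Assumption~\ref{as:cov} holds with $\unu_1=\frac18$, and $\Reg(K)\ge K/8$.
\end{proof}

The appendix of \cite{zw} also assumes action smoothing with a positive minimum weight, which does
not enter \eqref{eq:zw}. The example survives this. Play a uniform action with probability $K^{-2}$,
and with probability one in all episodes after this first happens. Couple the run with the
unsmoothed one. Whenever the latter deploys $g$, the smoothed run plays action~2 with conditional
probability at least $\frac12$, so Assumption~\ref{as:cov} still holds. With probability at least
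$1-1/K$, the two runs coincide.

\end{document}
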